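\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\title{\LARGE \bf Target formation on the circle by a single flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Attractive and repulsive barrier couplings can hold a connected network of agents on the circle in a prescribed formation, provided that no two neighbors are required to be in phase or in antiphase. We give a short proof of this theorem of Mostajeran, Lee, Van Goffrier, and Sepulchre, in which every coupling is read off from one integer flow. The theorem needs one exception: it fails exactly when the graph is a tree with at least one edge and all intrinsic frequencies coincide.
\end{abstract}

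\section{INTRODUCTION}

Linear consensus algorithms converge because averaging shrinks the interval spanned by the states of the agents \cite{Tsitsiklis,Moreau}. The circle has no such interval, and a network of coupled phases may have many steady behaviors or fail to lock at all. See \cite{Dorfler} for a survey. Mostajeran and Sepulchre \cite{MS} used differential positivity \cite{Forni} to show that increasing coupling functions with barriers force phase locking. Mostajeran, Lee, Van Goffrier, and Sepulchre \cite{MLVS} then considered the corresponding design problem. Their main result \cite[Theorem 3]{MLVS} states that, on a connected graph, the couplings can be chosen to sustain any formation whose phase differences along edges avoid $0$ and $\pi$.

The proof in \cite{MLVS}, which is the only one known to us, has two stages. It first cuts the network into slow and fast agents and works through the components of each side layer by layer, so that every agent obtains one edge acting in the direction it needs. It then makes the remaining terms at each agent sufficiently small and solves for the distinguished one. Here we ask whether all the couplings can be written down at once.

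Flows are a natural tool for this question. With symmetric odd couplings, the locking equations are conservation laws on the graph, a viewpoint developed in \cite{Burger,Jafarpour}. The work closest to ours in method is that of Menara et al.\ \cite{Menara}, who assign phase patterns in symmetric Kuramoto networks by solving such a law for the edge weights, and who note that feasibility depends only on the signs of the sines of the target differences. A symmetric design must match each frequency offset exactly, and this can force an edge to have weight zero. The couplings of \cite{MLVS} need not be symmetric, so each agent may rescale its own inputs. It is therefore enough to find a flow that vanishes on no edge and whose net outflows have the right \emph{signs}. A sum of paths provides one.

In this paper, we use this observation to prove the design theorem by an explicit formula, with no layering, iteration, or small parameter. We keep from \cite{MLVS} the division into slow and fast agents and the use of the edge type to select a sign, and we obtain the same range of common frequencies. We also settle the case of identical intrinsic frequencies, which the statement in \cite{MLVS} includes but its proof does not cover. For two or more agents, the statement holds in that case if and only if the graph contains a cycle. A different, node-wise barrier law is studied in \cite{LMV}.

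In Section \ref{linear}, we fix notation and recall a fact about linear consensus. In Section \ref{circle}, we describe the model and give a direct proof of its known convergence property. In Section \ref{design}, we prove the design theorem. That proof uses only the definitions of the earlier sections, and convergence enters only in the corollary that follows it. We close with an example and a short discussion.

\section{Graphs and linear consensus} \label{linear}

Throughout, $\mathcal{G}=(\mathcal{N},\mathcal{E})$ is a connected undirected graph without loops or multiple edges, with $\mathcal{N}=\{1,\dots,N\}$ and $N\geq 2$. (For a single agent there is nothing to design.) The set of neighbors of $i$ is $\mathcal{N}_i$, and $\boldsymbol{1}=(1,\dots,1)$. The following lemma is standard \cite{Moreau}.

\begin{lemma} \label{lem}
Let $\dot{x}_i=\sum_{j\in\mathcal{N}_i}a_{ij}(t)(x_j-x_i)$ on $[0,T)$, where the $a_{ij}$ are continuous and positive. Then every $x_i(t)$ lies between $\min_j x_j(0)$ and $\max_j x_j(0)$. If $T=\infty$ and $0<\alpha\leq a_{ij}(t)\leq\beta$ on all edges, then $x(t)$ converges exponentially to a multiple of $\boldsymbol{1}$.
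\end{lemma}

\begin{proof}
Write $\dot{x}=A(t)x$. On a compact time interval, choose $c$ so that $A(t)+cI$ has nonnegative entries. The transition matrix $\Phi(t,s)$, $t\geq s$, is $e^{-c(t-s)}$ times the Peano--Baker series of $A+cI$, so it is nonnegative. Its rows sum to one because $A\boldsymbol{1}=0$. Hence the intervals $[\min_j x_j(t),\max_j x_j(t)]$ are nested.

Under the additional bounds, take $c=N\beta$. The same series gives $\Phi(s+1,s)\geq e^{-c}e^{\alpha M}$ entrywise, where $M$ is the adjacency matrix of $\mathcal{G}$. By connectivity, all entries on the right are at least some $\delta>0$. In each unit of time, the length of the interval is thus multiplied by at most $1-\delta$.
\end{proof}

\section{Phase locking on the circle} \label{circle}

\subsection{Attractive and repulsive couplings}

We use the model of \cite{MLVS}. An \emph{attractive} function $f$ is $2\pi$-periodic and twice differentiable on $(-\pi,\pi)$, where it has positive derivative and increases from $-\infty$ to $\infty$, with $f(0)=0$. A \emph{repulsive} function $g$ has the same properties on $(0,2\pi)$, with $g(\pi)=0$. Examples are $\tan(s/2)$ and $-\cot(s/2)$, respectively. The points at which these functions blow up are called \emph{barriers}. Whenever $\sin s\neq 0$, the definitions give
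\begin{equation} \label{signs}
f(s)\sin s>0, \qquad g(s)\sin s<0.
\end{equation}

A \emph{coupling law} declares each undirected edge $\{i,j\}$ attractive or repulsive and assigns to it two functions $h_{ij}$ and $h_{ji}$ of that type, which may differ. Given intrinsic frequencies $\omega_i\in\mathbb{R}$, the phases evolve according to
\begin{equation} \label{system}
\dot{\theta}_i=\omega_i+\sum_{j\in\mathcal{N}_i}h_{ij}(\theta_j-\theta_i), \quad i\in\mathcal{N}.
\end{equation}

\subsection{Convergence within a cell}

Lift the phases to $\mathbb{R}^N$. For each edge, choose an open interval $I_{ij}=-I_{ji}$ between two consecutive barriers. If the set
\begin{equation*}
P=\{\theta\in\mathbb{R}^N:\theta_j-\theta_i\in I_{ij} \text{ on every edge}\}
\end{equation*}
is nonempty, we call it a \emph{cell}. Every state off the barriers lies in exactly one cell.

The next theorem is a form of the convergence result of \cite{MS}, recalled in \cite[Theorem 2 and Remark 2]{MLVS}. We include a proof to keep the paper self-contained. It uses the familiar device of viewing the velocities as a linear consensus system \cite{Chopra,Dorfler}. Related arguments at the barriers appear in \cite{Funnel}, and related uniqueness results in \cite{Jafarpour}.

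\begin{theorem} \label{convergence}
For any coupling law on $\mathcal{G}$, each cell $P$ contains a solution of (\ref{system}) of the form $\theta^*+\bar{\omega}t\boldsymbol{1}$, unique up to adding a constant multiple of $\boldsymbol{1}$. Every solution starting in $P$ remains in $P$ for all $t\geq 0$ and converges exponentially to one of these solutions.
\end{theorem}

\begin{proof}
Let $\theta(t)$ be a maximal solution in $P$, defined on $[0,T)$. Its velocity $v=\dot{\theta}$ satisfies
\begin{equation} \label{velocity}
\dot{v}_i=\sum_{j\in\mathcal{N}_i}h_{ij}'(\theta_j-\theta_i)(v_j-v_i),
\end{equation}
so it is bounded by Lemma \ref{lem}.

We claim that each $\theta_j-\theta_i$ stays in a compact subset of $I_{ij}$. Suppose not. By connectivity, $\theta(t)-\theta_1(t)\boldsymbol{1}$ is bounded. Along some sequence $t_n$, it therefore tends to a point $z$ for which at least one edge is \emph{tight}, meaning that $z_j-z_i$ is an endpoint of $I_{ij}$. Among the agents on tight edges, let $i$ maximize $z_i-\theta_i(0)$. Every tight edge $\{i,j\}$ then has $z_j-z_i\leq\theta_j(0)-\theta_i(0)\in I_{ij}$, so $z_j-z_i$ is the left endpoint. In (\ref{system}), the terms of these edges tend to $-\infty$ and the other terms converge. Thus $v_i(t_n)\to-\infty$, a contradiction.

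It follows that $T=\infty$ and that the coefficients in (\ref{velocity}) lie between two positive constants. By Lemma \ref{lem}, $v$ tends exponentially to some $\bar{\omega}\boldsymbol{1}$. Integrating, $\theta(t)-\bar{\omega}t\boldsymbol{1}$ tends exponentially to a point $\theta^*$, which lies in $P$ by the claim. Taking limits in (\ref{system}) shows that $\theta^*+\bar{\omega}t\boldsymbol{1}$ is a solution.

Finally, let $\hat{\theta}+\hat{\omega}t\boldsymbol{1}$ be another such solution in $P$, and assume by symmetry that $\hat{\omega}\geq\bar{\omega}$. If $i$ maximizes $\hat{\theta}_i-\theta^*_i$, then $h_{ij}(\hat{\theta}_j-\hat{\theta}_i)\leq h_{ij}(\theta^*_j-\theta^*_i)$ for all $j\in\mathcal{N}_i$. Summing gives $\hat{\omega}\leq\bar{\omega}$, so equality holds in every term and every neighbor of $i$ is also a maximizer. By connectivity, $\hat{\theta}-\theta^*$ is a multiple of $\boldsymbol{1}$.
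\end{proof}

\section{Designing couplings for a target formation} \label{design}

A \emph{formation} assigns to each edge a phase difference $\Delta_{ij}$, with $\Delta_{ji}=-\Delta_{ij} \bmod 2\pi$. Given the graph, the intrinsic frequencies, and a formation, the design problem is to find a common frequency $\bar{\omega}$ and a coupling law such that
\begin{equation} \label{lock}
\bar{\omega}=\omega_i+\sum_{j\in\mathcal{N}_i}h_{ij}(\Delta_{ij}), \quad i\in\mathcal{N}.
\end{equation}
We call $\bar{\omega}$ \emph{attainable} if such a law exists. Fix any attractive function $f^*$ and any repulsive function $g^*$ as prototypes.

\begin{theorem} \label{main}
Let $\mathcal{G}$ be connected with $N\geq 2$, and let $\Delta_{ij}\neq 0,\pi \bmod 2\pi$ on every edge. The design problem is solvable unless $\mathcal{G}$ is a tree and all the $\omega_i$ are equal, in which case it has no solution. More precisely:
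\begin{enumerate}
\item[(a)] Every $\bar{\omega}\notin\{\omega_1,\dots,\omega_N\}$ with $\min_i\omega_i<\bar{\omega}<\max_i\omega_i$ is attainable.
\item[(b)] If $\mathcal{G}$ contains a cycle, every $\bar{\omega}\notin\{\omega_1,\dots,\omega_N\}$ is attainable.
\item[(c)] If $\mathcal{G}$ is a tree, every attainable $\bar{\omega}$ satisfies $\min_i\omega_i<\bar{\omega}<\max_i\omega_i$.
\end{enumerate}
In (a) and (b), each coupling function can be taken to be a positive multiple of $f^*$ or $g^*$.
\end{theorem}

Part (a) is what is proved in \cite{MLVS}, and it solves the problem whenever the $\omega_i$ are not all equal. Parts (b) and (c) decide the remaining case and are proved in Section \ref{identical}.

\medskip
\noindent\emph{Proof of (a):}
Call agent $i$ slow if $\omega_i<\bar{\omega}$ and fast otherwise. Both kinds occur. From each slow agent to each fast agent, send $N$ units along a path. Then send one more unit along every edge, in either direction. Let $y_{ij}=-y_{ji}$ be the net amount sent from $i$ to its neighbor $j$, and let $r_i=\sum_{j\in\mathcal{N}_i}y_{ij}$.

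No $y_{ij}$ is zero, since $y_{ij}\equiv\pm1 \pmod N$. The paths contribute at least $N$ to $r_i$ if $i$ is slow and at most $-N$ if $i$ is fast, while the single units change $r_i$ by at most $N-1$. So $r_i$ has the sign of $\bar{\omega}-\omega_i$.

Make $\{i,j\}$ attractive if $y_{ij}\sin\Delta_{ij}>0$ and repulsive otherwise. This rule is symmetric in $i$ and $j$. With $h^*$ denoting the prototype of the chosen type, set
\begin{equation} \label{formula}
h_{ij}(s)=\frac{\bar{\omega}-\omega_i}{r_i}\cdot\frac{y_{ij}}{h^*(\Delta_{ij})}\cdot h^*(s).
\end{equation}
The first fraction is positive, and so is the second by (\ref{signs}). Hence this is a coupling law, and it satisfies
\begin{equation*}
\sum_{j\in\mathcal{N}_i}h_{ij}(\Delta_{ij})=\frac{\bar{\omega}-\omega_i}{r_i}\sum_{j\in\mathcal{N}_i}y_{ij}=\bar{\omega}-\omega_i,
\end{equation*}
which is (\ref{lock}). \hfill$\blacksquare$
\medskip

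Any solution of the design problem also has the intended dynamics.

\begin{corollary} \label{cor}
Suppose that a coupling law satisfies (\ref{lock}) and that $\Delta_{ij}=\theta^*_j-\theta^*_i \bmod 2\pi$ for some $\theta^*\in\mathbb{R}^N$. Then every solution of (\ref{system}) starting in the cell of $\theta^*$ converges exponentially to the formation, rotating at frequency $\bar{\omega}$. If $\mathcal{G}$ is a tree, such a $\theta^*$ exists in every cell, so convergence holds from every state off the barriers.
\end{corollary}

\begin{proof}
By (\ref{lock}), $\theta^*+\bar{\omega}t\boldsymbol{1}$ is a solution, so Theorem \ref{convergence} applies. On a tree, the differences along edges are independent coordinates. Given a cell, we may thus take $\theta^*_j-\theta^*_i$ to be the representative of $\Delta_{ij}$ in $I_{ij}$.
\end{proof}

\subsection{Cycles, trees, and identical frequencies} \label{identical}

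\noindent\emph{Proof of (b):}
Take an edge $\{p,q\}$ on a cycle, and make it attractive with $h_{pq}=h_{qp}=Kf^*$, $K>0$. Absorb its two terms in (\ref{lock}) by replacing $\omega_p$ and $\omega_q$ with $\omega_p+Kf^*(\Delta_{pq})$ and $\omega_q+Kf^*(\Delta_{qp})$. By (\ref{signs}), these lie strictly on opposite sides of $\bar{\omega}$ for large $K$. The graph remains connected without $\{p,q\}$, so (a) supplies the other couplings. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of (c):}
For any coupling law, $h_{ij}(\Delta_{ij})$ and $h_{ji}(\Delta_{ji})$ have opposite signs by (\ref{signs}). Orient the edge from $i$ to $j$ if the former is positive. An oriented tree has a source and a sink, namely the two ends of a longest directed path. Equation (\ref{lock}) gives $\bar{\omega}>\omega_i$ at a source and $\bar{\omega}<\omega_i$ at a sink. \hfill$\blacksquare$
\medskip

\begin{remark}
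Theorem 3 of \cite{MLVS} is stated without the exception for trees. Its proof selects $\bar{\omega}$ strictly between the extreme intrinsic frequencies, and so assumes that these differ. The smallest counterexample has $N=2$ and $\omega_1=\omega_2$, where (\ref{lock}) would equate two numbers of opposite signs. Theorem \ref{main} establishes the original statement in every case in which it is true.
\end{remark}

\subsection{An example}

Consider the path $1$--$2$--$3$--$4$ with intrinsic frequencies $(-1,1,-1,1)$, common frequency $\bar{\omega}=0$, and target $\Delta_{12}=\Delta_{34}=\pi/2$, $\Delta_{23}=-\pi/2$. Symmetric odd couplings cannot realize this target, since adding the equations (\ref{lock}) for agents $1$ and $2$ would give $h_{23}(\Delta_{23})=0$.

Agents $1$ and $3$ are slow. The four paths carry net amounts $8$, $0$, and $8$ along the three edges, from left to right. Sending the single units from left to right as well gives
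\begin{equation*}
(y_{12},y_{23},y_{34})=(9,1,9), \qquad r=(9,-8,8,-9).
\end{equation*}
The outer edges are therefore attractive and the middle edge is repulsive. With $f^*(s)=\tan(s/2)$ and $g^*(s)=-\cot(s/2)$, formula (\ref{formula}) yields
\begin{gather*}
h_{12}=h_{43}=f^*, \qquad h_{21}=h_{34}=\tfrac{9}{8}f^*,\\
h_{23}=h_{32}=\tfrac{1}{8}g^*.
\end{gather*}
By Corollary \ref{cor}, the network converges to the target from every state off the barriers.

\section{Conclusion}

When each agent may scale its own couplings, assigning a formation on the circle reduces to finding a nowhere-zero flow whose net outflows have prescribed signs. For phase differences that avoid $0$ and $\pi$, a sum of paths gives such a flow and yields all the couplings in closed form whenever the intrinsic frequencies are not all equal. Identical frequencies reduce to that case on a graph with a cycle and admit no solution on a tree. The construction relies on the freedom to choose the type of each edge. It does not address designs in which the types are fixed in advance, nor does it seek to minimize the gains.

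\end{document}
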